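\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mbx}{\mathbf{x}}
\newcommand{\mby}{\mathbf{y}}
\newcommand{\mbe}{\mathbf{e}}
\newcommand{\mbu}{\mathbf{u}}
\newcommand{\mbv}{\mathbf{v}}
\newcommand{\mbw}{\mathbf{w}}
\newcommand{\mbz}{\mathbf{z}}
\newcommand{\mbA}{\mathbf{A}}
\newcommand{\mbE}{\mathbf{E}}
\newcommand{\mbH}{\mathbf{H}}
\newcommand{\mbU}{\mathbf{U}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\supp}{\texttt{supp}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
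\newtheorem{assumption}{Assumption}

\begin{document}

\title{Distributed Hard Thresholding Pursuit Converges on\\ Every Network if $\delta_{3s}<1/2$, and Can Fail at $0.515$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed hard thresholding pursuit (DHTP) learns an $s$-sparse signal over a network whose nodes transmit nothing but $s$-sparse estimates. Zaki, Mitra, Rasmussen and Chatterjee proved that it converges when the restricted isometry constants of the nodes satisfy $\delta_{3s}<1/3$. We prove that the same algorithm converges on every network when $\delta_{3s}<1/2$. This constant is within three percent of the best possible one, since we construct a noiseless instance with $\delta_{3s}\le 0.515$ on which DHTP never finds the signal, although each node would find it alone. Under $\delta_{3s}<1/2$ we also prove support recovery in $O(s)$ iterations with an entrywise condition on the noise, in place of a condition on its energy. The limit of the algorithm is identified exactly. For Gaussian noise, its mean square error decreases in inverse proportion to the number of equally weighted neighbors.
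\end{abstract}

\section{Introduction}
In sensor networks and in distributed regression, several agents often observe one sparse signal through different linear systems. Let $\mbx\in\mathbb{R}^N$ be this signal, and let there be $L$ nodes. Node $l$ holds a matrix $\mbA_l\in\mathbb{R}^{M_l\times N}$ and the data
\begin{equation}
\mby_l=\mbA_l\mbx+\mbe_l,
\end{equation}
where $\mbe_l$ is noise. Communication is governed by a network matrix $\mbH=(h_{lr})\in\mathbb{R}^{L\times L}$, in which $h_{lr}$ is the weight that node $l$ gives to a message from node $r$.

Distributed hard thresholding pursuit (DHTP), due to Chouvardas \emph{et al.} \cite{CMKT}, is an inexpensive algorithm for this problem. Each node performs one step of hard thresholding pursuit (HTP) \cite{Foucart}, averages the sparse estimates of its neighborhood, and prunes the average to $s$ entries. Zaki, Mitra, Rasmussen and Chatterjee \cite{ZMRC} analyzed DHTP through the restricted isometry property (RIP) and proved convergence for $\delta_{3s}<1/3$. A single node running HTP is known to succeed for $\delta_{3s}<1/\sqrt3\approx0.577$. It is therefore natural to ask how much of this difference belongs to the analysis and how much to the algorithm. We show that the threshold of DHTP lies between $0.5$ and $0.515$.

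\subsection{Literature survey}
The closest work is \cite{ZMRC}, and we know of no later improvement of its condition. Its proof bounds the error of each local estimate, and then loses a factor $2$ in the pruning step. The optimal factor for pruning an arbitrary vector is $(1+\sqrt5)/2$; see Shen and Li \cite{ShenLi} and Zhao and Luo \cite{ZhaoLuo}. Inserting this factor in the proof of \cite{ZMRC} raises the constant $1/3$ to about $0.4004$. To go further, we use the fact that the pruned vector is an average of sparse least squares estimates.

Several related algorithms have RIP guarantees. Network greedy pursuit \cite{NGP} converges for $\delta_{3s}<0.362$. Network basis pursuit denoising \cite{NBPDN}, which solves a convex program at each node in each iteration, succeeds for $\delta_{2s}<0.472$. Mukhopadhyay and Chakraborty \cite{DiFIGHT} studied two diffusion forms of iterative hard thresholding. With the optimal pruning factor, their argument gives constants of about $0.618$ when dense vectors are exchanged and $0.382$ when $s$-sparse vectors are exchanged. Other methods exchange gradients \cite{PEK}, or observations and system matrices \cite{CMKT}. Averaging followed by pruning is also used in federated sparse learning \cite{JNQ}.

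For a single node, Bouchot, Foucart and Hitczenko \cite{BFH} showed that HTP terminates in $O(s)$ iterations, and \cite{ZMRC} adapts their argument to networks. Our iteration count is a short variant of it. Zhang \emph{et al.} \cite{ZLLWY} analyze HTP with random noise by comparing its iterates with the oracle least squares estimator, and we carry that idea over to the network. Variance reduction by averaging local estimators is familiar from one-shot distributed regression \cite{LSLT}.

\subsection{Contributions}
We study DHTP without any change to the algorithm, and obtain the following results.
\begin{enumerate}
\item DHTP contracts the error by the factor $2\delta_{3s}$, and thus converges on every network, when $\delta_{3s}<1/2$. The main tool is a new inequality for pruned averages (Lemma~\ref{lem:fusion}).
\item Under the same condition and an entrywise bound on the noise, every node finds the support in $O(s)$ iterations. Its output is then exactly the weighted average of the oracle estimators of its neighbors.
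\item DHTP can fail with $\delta_{3s}\le0.515$. Exchange of estimates can therefore destroy a recovery that each node achieves alone. We show that the pruning step is responsible.
\end{enumerate}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $a_+=\max(a,0)$, and $\|\mbe\|_{\max}=\max_l\|\mbe_l\|$. The support of $\mbx$ is $\T$, and $x_1^*\ge x_2^*\ge\dots$ are the magnitudes of its entries. For an index set $\cS$, the vector $\mbw_{\cS}\in\mathbb{R}^N$ agrees with $\mbw$ on $\cS$ and is zero elsewhere. The matrix $\mbA_{\cS}$ consists of the columns indexed by $\cS$. The least squares solution $\mbA_{\cS}^\dagger\mby$ is regarded as a vector in $\mathbb{R}^N$ supported in $\cS$. The symmetric difference of sets is $\triangle$. Finally, $\supp(\mbw,s)$ is a set of $s$ indices at which $\mbw$ is largest in magnitude, with ties broken arbitrarily.

\section{DHTP Algorithm and Theoretical Analysis}

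\begin{algorithm}[ht]
\caption{DHTP at node $l$ \cite{CMKT,ZMRC}}\label{algo}
\emph{Input}: $\mby_l$, $\mbA_l$, $s$, $\{h_{lr}\}$. Set $\hat{\mbx}_{l,0}=\mb0$. For $k=1,2,\dots$:
\begin{algorithmic}[1]
\State $\tilde{\T}_{l,k}\gets\supp(\mb{g}_{l,k},s)$, where $\mb{g}_{l,k}=\hat{\mbx}_{l,k-1}+\mbA_l^\top(\mby_l-\mbA_l\hat{\mbx}_{l,k-1})$
\State $\tilde{\mbx}_{l,k}\gets\mbA_{l,\tilde{\T}_{l,k}}^\dagger\mby_l$
\State $\check{\mbx}_{l,k}\gets\sum_r h_{lr}\tilde{\mbx}_{r,k}$
\State $\hat{\T}_{l,k}\gets\supp(\check{\mbx}_{l,k},s)$
\State $\hat{\mbx}_{l,k}\gets(\check{\mbx}_{l,k})_{\hat{\T}_{l,k}}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo} recalls DHTP. The restricted isometry constant $\delta_t(\mbA)$ is the least $\delta$ such that
$(1-\delta)\|\mbw\|^2\le\|\mbA\mbw\|^2\le(1+\delta)\|\mbw\|^2$
for all $t$-sparse $\mbw$. We put $\delta_t=\max_l\delta_t(\mbA_l)$ and $\mbE_l=\mb{I}-\mbA_l^\top\mbA_l$. Our standing assumptions are those of \cite{ZMRC}.
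\begin{assumption}
The entries of $\mbH$ are non-negative and each row sums to one.
\end{assumption}
\begin{assumption}
The nodes know $s=|\T|$.
\end{assumption}

The first result controls one iteration. All proofs are given in Section~\ref{sec:proofs}.

\begin{theorem}[Recurrence inequality]\label{thm:rec}
If $\delta_{2s}\le1/2$, then for every node $l$ and every $k\ge1$,
\[
\|\mbx-\hat{\mbx}_{l,k}\|\le 2\delta_{3s}\Big(\sum_r h_{lr}\|\mbx-\hat{\mbx}_{r,k-1}\|^2\Big)^{1/2}
+d_1\Big(\sum_r h_{lr}\|\mbe_r\|^2\Big)^{1/2},
\]
where $d_1=2\sqrt{1+\delta_{2s}}+4/\sqrt{1-\delta_s}$.
\end{theorem}

Two convergence theorems follow. The first describes the limit exactly. It involves the vectors that the algorithm would compute if all nodes knew $\T$:
\[
\mbx_l^o=\mbA_{l,\T}^\dagger\mby_l,\qquad
\mb{p}_l=\mby_l-\mbA_l\mbx_l^o,\qquad
\bar{\mbx}_l=\sum_r h_{lr}\mbx_r^o,\qquad
\bar{\mb{g}}_l=\bar{\mbx}_l+\mbA_l^\top(\mby_l-\mbA_l\bar{\mbx}_l).
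\]
We measure the noise by
\begin{equation}\label{eq:eta}
\eta=\max_l\max\big\{\|\mbx_l^o-\mbx\|_\infty,\ \|\mbA_l^\top\mb{p}_l\|_\infty,\ \|\bar{\mb{g}}_l-\mbx\|_\infty\big\}.
\end{equation}
All three vectors in \eqref{eq:eta} are linear in the noise. Indeed, $\mb{p}_l$ is an orthogonal projection of $\mbe_l$, and
\begin{equation}\label{eq:lin}
\mbx_l^o-\mbx=\mbA_{l,\T}^\dagger\mbe_l,\qquad
\bar{\mb{g}}_l-\mbx=\mbE_l(\bar{\mbx}_l-\mbx)+\mbA_l^\top\mbe_l .
\end{equation}
For $\delta_{3s}\le1/2$, the standard bounds \eqref{eq:rip1}--\eqref{eq:rip3} below give $\eta\le2\|\mbe\|_{\max}$. For random noise, $\eta$ is typically far smaller.

\begin{theorem}[Convergence]\label{thm:finite}
Suppose that
\[
\delta_{3s}<\frac12\qquad\text{and}\qquad
\theta:=\frac{\eta}{x_s^*}<\gamma:=\frac{1-2\delta_{3s}}{2+28\delta_{3s}}.
\]
Then $\rho:=2\delta_{3s}(1+14\theta)/(1-2\theta)$ is less than one. Let $c$ be the least positive integer with $\rho^{2c}\le1/3$. For every node $l$ and every $k\ge cs+1$,
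\[
\hat{\T}_{l,k}=\T,\qquad \hat{\mbx}_{l,k}=\bar{\mbx}_l,\qquad
\|\mbx-\hat{\mbx}_{l,k}\|\le\frac{1}{\sqrt{1-\delta_s}}\sum_r h_{lr}\|\mbe_r\|.
\]
\end{theorem}

As an example, let $\delta_{3s}\le0.2$ and $\eta\le x_s^*/50$. Then $c=1$, and the error is at most $1.12\|\mbe\|_{\max}$ after $s+1$ iterations. The figures given in \cite{ZMRC} for $\delta_{3s}\le0.2$ and small noise are $4.47\|\mbe\|_{\max}$ and $5s$ iterations.

\begin{corollary}\label{cor:gauss}
Let the matrices and the signal be fixed, with $\delta_{3s}<1/2$, and let the $\mbe_l$ be independent with distribution $\mathcal{N}(\mb0,\sigma^2\mb{I})$. If $0<\alpha<1$ and
\[
x_s^*\ge\frac{4\sigma}{\gamma}\sqrt{2\log(6LN/\alpha)},
\]
then with probability at least $1-\alpha$ the conclusions of Theorem~\ref{thm:finite} hold, with $c$ bounded in terms of $\delta_{3s}$ alone. The vector $\bar{\mbx}_l$ satisfies
\[
\mathbb{E}\|\mbx-\bar{\mbx}_l\|^2\le\frac{s\sigma^2}{1-\delta_s}\sum_r h_{lr}^2 .
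\]
\end{corollary}

For $n$ equally weighted neighbors the last sum is $1/n$. In contrast, the oracle estimator of an isolated node has mean square error at least $s\sigma^2/(1+\delta_s)$. The second convergence theorem needs no condition on the noise.

\begin{theorem}[Convergence]\label{thm:conv}
If $\delta_{3s}<1/2$, then for every node $l$ and every $k\ge1$,
\[
\|\mbx-\hat{\mbx}_{l,k}\|\le(2\delta_{3s})^k\|\mbx\|+\frac{d_1}{1-2\delta_{3s}}\|\mbe\|_{\max}.
\]
\end{theorem}

For instance, if $\delta_{3s}\le0.2$ and $\|\mbx\|=100\|\mbe\|_{\max}$, then six iterations bring the error below $12\|\mbe\|_{\max}$.

\subsection{Similarities and differences with the earlier guarantees}
The algorithm, the signal model and the class of networks are the same as in \cite{ZMRC}. The guarantees differ as follows.
\begin{enumerate}
\item The condition $\delta_{3s}<1/3$ becomes $\delta_{3s}<1/2$, and the contraction factor $\sqrt8\,\delta_{3s}/\sqrt{1-\delta_{2s}^2}$ becomes $2\delta_{3s}$. Our recurrence uses quadratic means, and its one-step noise constant $d_1$ is somewhat larger.
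\item The error constant after support recovery drops from $4/\sqrt{1-\delta_{3s}}$ to $1/\sqrt{1-\delta_s}$.
\item For Gaussian noise, \cite[Theorem 2]{ZMRC} needs $x_s^*$ of order $\sigma\max_l\sqrt{M_l}$, where the RIP forces $M_l$ to be of order at least $s\log(N/s)$. Corollary~\ref{cor:gauss} needs only the order $\sigma\sqrt{\log(LN)}$.
\item The error bounds of \cite{ZMRC} do not decrease as neighborhoods grow. The bound of Corollary~\ref{cor:gauss} does.
\end{enumerate}

\section{Limits of Convergence}
We now show that the constant $1/2$ has little room for improvement.

\begin{theorem}[Non-convergence]\label{thm:neg}
There are noiseless instances, with $M_l<N$ for all $l$, of each of the following kinds:
\begin{enumerate}
\item[(a)] $s=16$, $\delta_{3s}\le0.515$, and $\mbH$ is doubly stochastic with positive entries;
\item[(b)] $s=6$, $\delta_{3s}\le0.56$, $L=5$, and $h_{lr}=1/5$ for all $l,r$;
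\end{enumerate}
such that at every node the estimate $\hat{\mbx}_{l,k}$ is the same for all $k\ge1$ and $\hat{\T}_{l,k}\ne\T$. No tie-breaking is involved.
\end{theorem}

Let $\delta^\star$ be the supremum of those $\delta$ for which DHTP converges to $\mbx$ on all noiseless instances with $\delta_{3s}\le\delta$. Theorems~\ref{thm:conv} and~\ref{thm:neg} give
\[
0.5\le\delta^\star\le0.515 .
\]
Foucart \cite{Foucart} proved that HTP recovers every $s$-sparse signal from noiseless data when $\delta_{3s}<1/\sqrt3$. Hence, in both instances of Theorem~\ref{thm:neg}, every node would succeed by ignoring its neighbors. Part (b) shows that this happens even on a small complete graph with uniform weights. The loss comes from feeding the pruned average back into Step~1. Without this feedback, Foucart's argument extends directly to the network.

\begin{proposition}\label{prop}
Modify Step~1 by using $\check{\mbx}_{l,k-1}$ in place of $\hat{\mbx}_{l,k-1}$, with $\check{\mbx}_{l,0}=\mb0$. The messages remain $s$-sparse. Put $V_0=\|\mbx\|$ and $V_k=\max_l\|\mbx-\tilde{\mbx}_{l,k}\|$. If $\delta_{2s}<1$, then $\|\mbx-\hat{\mbx}_{l,k}\|\le2V_k$ and
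\[
V_k\le\frac{\sqrt2\,\delta_{3s}}{\sqrt{1-\delta_{2s}^2}}V_{k-1}+\frac{1+\sqrt2}{\sqrt{1-\delta_{2s}}}\|\mbe\|_{\max}.
\]
This recurrence is a contraction when $\delta_{3s}<1/\sqrt3$.
\end{proposition}

\section{Conclusion}
DHTP converges on every network when $\delta_{3s}<1/2$. In this range, and with an entrywise noise condition, it reaches a weighted average of oracle estimators in $O(s)$ iterations, so exchange of estimates provably reduces random error. At $\delta_{3s}=0.515$ the same exchange can prevent recovery. The exact value of the threshold within $[0.5,0.515]$ remains open.

\section{Details of Theoretical Proofs}\label{sec:proofs}

\subsection{Useful Lemmas}
We use the following standard consequences of the RIP \cite[Chapter 6]{FR}:
\begin{align}
\|(\mbE_l\mbw)_{\cS}\|&\le\delta_t\|\mbw\| &&\text{if } |\cS\cup\{i:w_i\ne0\}|\le t,\label{eq:rip1}\\
\|(\mbA_l^\top\mbe)_{\cS}\|&\le\sqrt{1+\delta_t}\,\|\mbe\| &&\text{if } |\cS|\le t,\label{eq:rip2}\\
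\|\mbA_{l,\cS}^\dagger\|^2=\|(\mbA_{l,\cS}^\top\mbA_{l,\cS})^{-1}\|&\le 1/(1-\delta_s) &&\text{if } |\cS|=s,\ \delta_s<1.\label{eq:rip3}
\end{align}

The usual measure of a missed set $\cM\subseteq\T$ is the energy of the signal on it. We need a finer measure, which records that a node compares all its entries with a single threshold. For $a,\tau\ge0$ and $\bxi$ supported in $\T$, define
\[
\varphi_\tau(a)=(a-\tau)_+^2+\tau^2,\qquad
\Phi_{\bxi}(\cM)=\min_{\tau\ge0}\Big(\sum_{i\in\cM}\varphi_\tau(|\xi_i|)\Big)^{1/2}.
\]
As a function of $\tau$, $\varphi_\tau(a)$ is convex, with minimum $a^2/2$ at $\tau=a/2$. Also $\varphi_0(a)=a^2$. Therefore
\begin{equation}\label{eq:Phi}
\|\bxi_{\cM}\|/\sqrt2\le\Phi_{\bxi}(\cM)\le\|\bxi_{\cM}\|.
\end{equation}
The first lemma refines the selection estimate of \cite{Foucart}.

\begin{lemma}\label{lem:select}
If $\bxi$ is supported in $\T$ and $\cS=\supp(\mb{g},s)$, then $\Phi_{\bxi}(\T\setminus\cS)\le\|(\mb{g}-\bxi)_{\T\triangle\cS}\|$.
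\end{lemma}
\begin{IEEEproof}
Let $\tau=\min_{j\in\cS}|g_j|$. On $\T\setminus\cS$ we have $|g_i-\xi_i|\ge(|\xi_i|-\tau)_+$. On $\cS\setminus\T$ we have $|g_j-\xi_j|\ge\tau$. These two sets have the same size.
\end{IEEEproof}

The second lemma is the usual estimate for the least squares step \cite{Foucart}.

\begin{lemma}\label{lem:ls}
Let $\bxi$ be supported in $\T$, let $|\cS|=s$, and let $\mbw=\mbA_{l,\cS}^\dagger\mbA_l\bxi$. If $\delta_{2s}<1$, then $\|\bxi-\mbw\|\le\|\bxi_{\T\setminus\cS}\|/\sqrt{1-\delta_{2s}^2}$. If $\delta_{2s}\le1/2$, then
\begin{equation}\label{eq:third}
3\|(\bxi-\mbw)_{\cS}\|^2\le\|\bxi_{\T\setminus\cS}\|^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\mbv=\bxi-\mbw$. The normal equations read $\mbv_{\cS}=(\mbE_l\mbv)_{\cS}$, so $\|\mbv_{\cS}\|\le\delta_{2s}\|\mbv\|$. Both claims follow from $\|\mbv\|^2=\|\mbv_{\cS}\|^2+\|\bxi_{\T\setminus\cS}\|^2$.
\end{IEEEproof}

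The third lemma treats averaging and pruning as one operation.

\begin{lemma}[Pruned averages]\label{lem:fusion}
Let $\bxi$ be supported in $\T$. For finitely many $r$, let $\mbw_r$ be supported in a set $\cS_r$ of size $s$, and suppose that each pair $(\mbw_r,\cS_r)$ satisfies \eqref{eq:third}. Let $h_r\ge0$ sum to one, let $\mb{n}\in\mathbb{R}^N$, and put
\[
\mbz=\sum_r h_r\mbw_r+\mb{n},\qquad \hat{\T}=\supp(\mbz,s).
\]
Then
\[
\|\bxi-\mbz_{\hat{\T}}\|\le2\Big(\sum_r h_r\Phi_{\bxi}(\T\setminus\cS_r)^2\Big)^{1/2}+4\|\mb{n}\|.
\]
\end{lemma}
\begin{IEEEproof}
Write $\mbu=\bxi-\mbz_{\hat{\T}}$, and let $Q$ be the first term on the right side. If $\min_{i\in\hat{\T}}|z_i|=0$, then $\mbz_{\hat{\T}}=\mbz$. In that case the triangle inequality suffices, because \eqref{eq:Phi} and \eqref{eq:third} give $\|\bxi-\mbw_r\|^2\le\frac83\Phi_{\bxi}(\T\setminus\cS_r)^2$. Otherwise we rescale, and change the signs of coordinates, so that
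\[
\xi_i\ge0\ \text{ for all } i,\qquad |z_i|\ge1\ \text{ on }\hat{\T},\qquad |z_i|\le1\ \text{ off }\hat{\T}.
\]
Define a vector $\bpsi$, which does not depend on $r$, by
\[
\psi_i=\begin{cases}
(\xi_i-1)_+ & i\notin\hat{\T},\\
\frac23u_i & i\in\hat{\T}\text{ and }1\le z_i\le\xi_i,\\
2u_i & \text{for all other }i\in\hat{\T}.
\end{cases}
\]
Clearly $\|\bpsi\|\le2\|\mbu\|$. We claim that for each $r$,
\begin{equation}\label{eq:claim}
\|\mbu\|^2+2\langle\bpsi,\mbz-\mbw_r\rangle\le4\Phi_{\bxi}(\T\setminus\cS_r)^2.
\end{equation}
Averaging \eqref{eq:claim} with the weights $h_r$ gives $\|\mbu\|^2\le Q^2+4\|\mbu\|\|\mb{n}\|$, which implies the lemma.

To prove \eqref{eq:claim}, fix $r$ and write $\mbw=\mbw_r$ and $\cS=\cS_r$. Let $\tau$ attain the minimum in $\Phi_{\bxi}(\T\setminus\cS)$. Choose
\[
(\beta,\lambda,\nu)=\begin{cases}(2,\,2,\,3)&\text{if }\tau\ge5/6,\\ (8/3,\,11/10,\,13/5)&\text{if }\tau<5/6.\end{cases}
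\]
In both cases $\nu=1+\beta/(\beta-1)$ and $\nu-\lambda=3-4/\beta$. With $1_{\cS}$ denoting the indicator of $\cS$, put
\[
q_i=u_i^2+2\psi_i(z_i-w_i)-\beta(\xi_i-w_i)^2\,1_{\cS}(i)
+\Big(\frac{\beta}{3}\xi_i^2-4\varphi_\tau(\xi_i)\Big)1_{\T\setminus\cS}(i).
\]
By \eqref{eq:third}, the claim follows from $\sum_iq_i\le0$. The sets $\T$, $\hat{\T}$ and $\cS$ all have size $s$, so it is enough to show
\begin{equation}\label{eq:coord}
q_i\le\nu\big(1_{\T}(i)-1_{\hat{\T}}(i)\big)+\lambda\big(1_{\cS}(i)-1_{\T}(i)\big)\qquad\text{for every }i.
\end{equation}
Outside $\T\cup\hat{\T}$ we have $u_i=\psi_i=0$, and \eqref{eq:coord} is clear. Six cases remain, in which we drop the subscript $i$. When $i\in\cS$, maximizing over $w$ gives
\begin{equation}\label{eq:inS}
q\le u^2-2\psi(\xi-z)+\psi^2/\beta .
\end{equation}
When $i\notin\cS$, we have $w=0$.

\emph{Case 1: $i\in\T\setminus\hat{\T}$ and $i\in\cS$.} Here $u=\xi\le1+\psi$ and $\psi(\xi-z)\ge\psi^2$. By \eqref{eq:inS},
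\[
q\le1+2\psi-(1-1/\beta)\psi^2\le1+\beta/(\beta-1)=\nu .
\]

\emph{Case 2: $i\in\T\cap\hat{\T}$ and $i\in\cS$.} Here $\xi-z=u$ and $\psi=\kappa u$ with $\kappa\in\{2/3,2\}$. Since $\beta\ge2$, we get $q\le(1-2\kappa+\kappa^2/2)u^2\le0$.

\emph{Case 3: $i\in\hat{\T}\setminus\T$ and $i\in\cS$.} Here $u=-z$ and $\psi=-2z$. Thus $q\le-(3-4/\beta)z^2\le\lambda-\nu$.

\emph{Case 4: $i\in\hat{\T}\setminus\T$ and $i\notin\cS$.} Here $q=-3z^2\le-\nu$.

\emph{Case 5: $i\in\T\setminus\hat{\T}$ and $i\notin\cS$.} We must show $q\le\nu-\lambda$. We have
\[
q\le(1+\beta/3)\xi^2+2(\xi-1)_+-4\varphi_\tau(\xi).
\]
If $\tau\ge5/6$, the bound $4\varphi_\tau(\xi)\ge2\xi^2$ gives $q\le2(\xi-1)_+-\xi^2/3\le1=\nu-\lambda$.

If $\tau<5/6$, then $\nu-\lambda=3/2$. For $\xi\le5/3$ the same bound gives $q\le2(\xi-1)_+\le4/3$. For $\xi>5/3$ we have $\tau<5/6<\xi/2$. Hence $\varphi_\tau(\xi)\ge\varphi_{5/6}(\xi)=\xi^2-\frac53\xi+\frac{25}{18}$, and
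\[
q\le-\frac{19}{9}\xi^2+\frac{26}{3}\xi-\frac{68}{9}\le\frac{169}{19}-\frac{68}{9}<\frac32 .
\]

\emph{Case 6: $i\in\T\cap\hat{\T}$ and $i\notin\cS$.} We must show $q\le-\lambda$. Put $m(\xi)=3-2\xi$ for $\xi\le1$, and $m(\xi)=(2\xi+1)/3$ for $\xi\ge1$. We first check that
\begin{equation}\label{eq:m}
u^2+2\psi z\le\xi^2-m(\xi).
\end{equation}
If $1\le z\le\xi$, the left side is $\xi^2-\frac23\xi z-\frac13z^2$. This is largest at $z=1$, where it equals the right side. Otherwise the left side is $\xi^2+2\xi z-3z^2$. This is at most $\xi^2-2\xi-3$ if $z\le-1$, at most $\xi^2+2\xi-3$ if $\xi<1\le z$, and at most $0$ if $1\le\xi<z$. Each of these bounds implies \eqref{eq:m} in its range. Consequently
\[
q\le(1+\beta/3)\xi^2-m(\xi)-4\varphi_\tau(\xi).
\]
If $\tau<5/6$, this gives $q\le-\xi^2/9-m(\xi)\le-10/9<-\lambda$, since the middle expression is largest at $\xi=1$.

If $\tau\ge5/6$, then $\lambda=2$, and we distinguish three ranges of $\xi$.
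\begin{itemize}
\item For $\xi\le1$, we use $\varphi_\tau(\xi)\ge\tau^2$ and $m(\xi)\ge1$ to get $q\le\frac53-1-\frac{25}{9}<-2$.
\item For $1\le\xi\le5/3$, we have $\tau\ge5/6\ge\xi/2$. Hence $\varphi_\tau(\xi)\ge\varphi_{5/6}(\xi)$, and
$q\le-\frac73\xi^2+6\xi-\frac{53}{9}\le\frac{27}{7}-\frac{53}{9}<-2$.
\item For $\xi\ge5/3$, we use $4\varphi_\tau(\xi)\ge2\xi^2$ to get $q\le-\frac13(\xi+1)^2\le-\frac{64}{27}<-2$.
\end{itemize}
This proves \eqref{eq:coord}.
\end{IEEEproof}

The last lemma supplies the matrices for Theorem~\ref{thm:neg}. It is a finite-dimensional case of Krein's extension theorem for symmetric contractions \cite{Krein}, and we include the short proof.

\begin{lemma}\label{lem:ext}
Let $\delta>0$ and $\mbU,\mbU'\in\mathbb{R}^{n\times2}$. Suppose that $\mbU^\top\mbU'$ is symmetric and that $\mb{D}=\delta^2\mbU^\top\mbU-\mbU'^\top\mbU'$ is positive definite. Then there is a symmetric matrix $\mbE$ with $\mbE\mbU=\mbU'$ and $\|\mbE\|\le\delta$.
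\end{lemma}
\begin{IEEEproof}
Put $\mb{B}=\delta\mbU+\mbU'$ and $\mb{G}=\mb{B}^\top\mbU$. Then $2\delta\mb{G}=\mb{B}^\top\mb{B}+\mb{D}$. Hence $\mb{G}$ is symmetric and positive definite, and $\mb0\preceq\mb{B}\mb{G}^{-1}\mb{B}^\top\preceq2\delta\mb{I}$. Take $\mbE=\mb{B}\mb{G}^{-1}\mb{B}^\top-\delta\mb{I}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:rec}}
Write $\cS_r=\tilde{\T}_{r,k}$. We have $\mb{g}_{r,k}-\mbx=\mbE_r(\hat{\mbx}_{r,k-1}-\mbx)+\mbA_r^\top\mbe_r$. Lemma~\ref{lem:select}, \eqref{eq:rip1} and \eqref{eq:rip2} give
\begin{equation}\label{eq:sel}
\Phi_{\mbx}(\T\setminus\cS_r)\le\delta_{3s}\|\mbx-\hat{\mbx}_{r,k-1}\|+\sqrt{1+\delta_{2s}}\,\|\mbe_r\|.
\end{equation}
Apply Lemma~\ref{lem:fusion} with
\[
\bxi=\mbx,\qquad h_r=h_{lr},\qquad \mbw_r=\mbA_{r,\cS_r}^\dagger\mbA_r\mbx,\qquad
\mb{n}=\sum_rh_{lr}\mbA_{r,\cS_r}^\dagger\mbe_r .
\]
Its hypothesis holds by Lemma~\ref{lem:ls}, and $\mbz=\check{\mbx}_{l,k}$. By \eqref{eq:rip3} and the Cauchy--Schwarz inequality, $\|\mb{n}\|\le(\sum_rh_{lr}\|\mbe_r\|^2)^{1/2}/\sqrt{1-\delta_s}$. Inserting \eqref{eq:sel} and using Minkowski's inequality completes the proof. \QEDB

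\subsection{Proof of Theorem~\ref{thm:finite}}
Since $\gamma\le1/2$, the inequality $\rho<1$ is a rearrangement of $\theta<\gamma$. For $k\ge1$ put
\[
\cM_{l,k}=\T\setminus\tilde{\T}_{l,k},\qquad
\Phi_k=\max_l\Phi_{\mbx}(\cM_{l,k}),\qquad
W_k=\max_l\|\bar{\mbx}_l-\hat{\mbx}_{l,k}\|.
\]
We show that $\Phi_{k+1}\le\rho\Phi_k$. The noise will enter only through terms of the form $\eta\sqrt{|\cM|}$ with $\cM\subseteq\T$. By \eqref{eq:Phi}, these satisfy
\begin{equation}\label{eq:absorb}
\eta\sqrt{|\cM|}\le\theta\|\mbx_{\cM}\|\le\sqrt2\,\theta\,\Phi_{\mbx}(\cM).
\end{equation}

\emph{Selection.} We have $\mb{g}_{l,k+1}-\mbx=\mbE_l(\hat{\mbx}_{l,k}-\bar{\mbx}_l)+(\bar{\mb{g}}_l-\mbx)$, and $\bar{\mbx}_l$ is supported in $\T$. Lemma~\ref{lem:select} and \eqref{eq:rip1} give
\[
\Phi_{\mbx}(\cM_{l,k+1})\le\delta_{3s}W_k+\eta\sqrt{2|\cM_{l,k+1}|}.
\]
By \eqref{eq:absorb},
\begin{equation}\label{eq:A}
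(1-2\theta)\Phi_{k+1}\le\delta_{3s}W_k .
\end{equation}

\emph{Averaging and pruning.} Fix $l$ and $k$. Write $\cS_r=\tilde{\T}_{r,k}$, $\cM_r=\cM_{r,k}$ and $\mb{P}_r=\mbA_{r,\cS_r}^\dagger\mbA_r$. Put $\bxi=\bar{\mbx}_l$, $\mbw_r=\mb{P}_r\bxi$ and $\mb{d}_r=\mbx_r^o-\bxi$. Then
\[
\|\bxi-\mbx\|_\infty\le\eta,\qquad \|\mb{d}_r\|_\infty\le2\eta,\qquad \sum_rh_{lr}\mb{d}_r=\mb0 .
\]
Since $\mby_r=\mbA_r(\bxi+\mb{d}_r)+\mb{p}_r$, the last identity shows that $\check{\mbx}_{l,k}=\sum_rh_{lr}\mbw_r+\mb{n}$ with
\[
\mb{n}=\sum_rh_{lr}\big[(\mb{P}_r\mb{d}_r-\mb{d}_r)+\mbA_{r,\cS_r}^\dagger\mb{p}_r\big].
\]
Lemma~\ref{lem:ls}, applied to $\mb{d}_r$, gives $\|\mb{P}_r\mb{d}_r-\mb{d}_r\|\le\frac{4}{\sqrt3}\eta\sqrt{|\cM_r|}$. The vector $\mbA_r^\top\mb{p}_r$ vanishes on $\T$, and $|\cS_r\setminus\T|=|\cM_r|$. So \eqref{eq:rip3} gives
\[
\|\mbA_{r,\cS_r}^\dagger\mb{p}_r\|\le2\|(\mbA_r^\top\mb{p}_r)_{\cS_r}\|\le2\eta\sqrt{|\cM_r|}.
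\]
By \eqref{eq:absorb}, $\|\mb{n}\|\le(2+4/\sqrt3)\sqrt2\,\theta\Phi_k$. Next, evaluate $\Phi_{\bxi}$ at the threshold that is optimal for $\Phi_{\mbx}$. The triangle inequality gives
\[
\Phi_{\bxi}(\cM_r)\le\Phi_{\mbx}(\cM_r)+\eta\sqrt{|\cM_r|}\le(1+\sqrt2\,\theta)\Phi_k .
\]
Lemmas~\ref{lem:ls} and~\ref{lem:fusion} now yield
\begin{equation}\label{eq:B}
W_k\le2\Big[1+\sqrt2\big(5+8/\sqrt3\big)\theta\Big]\Phi_k\le2(1+14\theta)\Phi_k .
\end{equation}
Together, \eqref{eq:A} and \eqref{eq:B} give $\Phi_{k+1}\le\rho\Phi_k$.

\emph{Number of iterations.} Let $R_j=\sum_{i=j}^s(x_i^*)^2$, with $R_{s+1}=0$. Suppose that $\Phi_{\mbx}(\cM)^2>R_{j+1}$ for some $\cM\subseteq\T$ and $j\le s$. By \eqref{eq:Phi}, $\cM$ contains the index of one of the $j$ largest entries of $\mbx$, and so $(x_j^*)^2\le2\Phi_{\mbx}(\cM)^2$. It follows that
\[
R_j=(x_j^*)^2+R_{j+1}<3\Phi_{\mbx}(\cM)^2 .
\]
Hence $\Phi_k^2\le R_j$ implies first that $\Phi_{k+c}^2\le R_j/3$, and then that $\Phi_{k+c}^2\le R_{j+1}$. Since $\Phi_1^2\le R_1$, we obtain $\Phi_k=0$ for $k\ge cs+1$.

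For such $k$ every node selects $\T$ in Step~1, and so $\check{\mbx}_{l,k}=\bar{\mbx}_l$. This vector has support exactly $\T$, because $\eta<x_s^*$. Pruning leaves it unchanged. The error bound follows from \eqref{eq:lin} and \eqref{eq:rip3}. \QEDB

\subsection{Proof of Corollary~\ref{cor:gauss}}
By \eqref{eq:lin} and independence, $\bar{\mbx}_l-\mbx$ is centered, and its covariance on $\T$ is $\sigma^2\sum_rh_{lr}^2(\mbA_{r,\T}^\top\mbA_{r,\T})^{-1}$. Taking the trace gives the bound on the mean square error. This covariance, and that of $\mbx_l^o-\mbx$, have norm at most $2\sigma^2$.

Each entry of $\mbA_l^\top\mbe_l$ or $\mbA_l^\top\mb{p}_l$ has standard deviation at most $\sqrt{3/2}\,\sigma$. By \eqref{eq:rip1}, each row of $\mbE_l$ has norm at most $1/2$ on $\T$. Thus each entry of $\bar{\mb{g}}_l-\mbx$ has standard deviation at most $(1/\sqrt2+\sqrt{3/2})\sigma\le2\sigma$.

It follows that $\eta$ is the largest magnitude of $3LN$ centered Gaussian variables with standard deviations at most $2\sigma$. By a union bound, $\eta\le2\sigma\sqrt{2\log(6LN/\alpha)}$ with probability at least $1-\alpha$. On this event $\theta\le\gamma/2$, so $\rho$ is at most a constant less than one that depends only on $\delta_{3s}$. \QEDB

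\subsection{Proof of Theorem~\ref{thm:conv}}
Let $Y_k=\max_l\|\mbx-\hat{\mbx}_{l,k}\|$. Theorem~\ref{thm:rec} gives $Y_k\le2\delta_{3s}Y_{k-1}+d_1\|\mbe\|_{\max}$. Iterate this inequality from $Y_0=\|\mbx\|$. \QEDB

\subsection{Proof of Theorem~\ref{thm:neg}}
Let $\delta=0.515$ in part (a) and $\delta=0.56$ in part (b). We first build a wrong fixed point with sparsity $s'=s-1$. We then add one coordinate, so that the algorithm reaches this fixed point from zero.

The coordinates consist of the support $\T$, of size $s'$, and a further set $\cF$. Each node $l$ partitions $\T$ and $\cF$ into blocks $\cB_j^l$. The Appendix lists the signal and four vectors $\mbu_l,\mbv_l,\mbu_l',\mbv_l'$, all constant on these blocks. The entries involve a small parameter $\varepsilon>0$.

Put $\mbU=[\mbu_l\ \mbv_l]$ and $\mbU'=[\mbu_l'\ \mbv_l']$. The inner products in the Appendix show that $\mbU^\top\mbU'$ is symmetric for every $\varepsilon$, and that $\delta^2\mbU^\top\mbU-\mbU'^\top\mbU'$ is positive definite at $\varepsilon=0$. It stays positive definite for some $\varepsilon\in(0,1)$, with some $\delta'\in(0,\delta)$ in place of $\delta$. Lemma~\ref{lem:ext} gives symmetric matrices with
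\[
\mbE_l\mbu_l=\mbu_l',\qquad\mbE_l\mbv_l=\mbv_l',\qquad\|\mbE_l\|\le\delta'.
\]
We now specify the network and sets $\cS_l$ of size $s'$ such that the following conditions hold.
\begin{enumerate}
\item[(C1)] $\mbx-\mbv_l$ is supported in $\cS_l$, and $\mbv_l=\mbv_l'$ on $\cS_l$.
\item[(C2)] Pruning $\sum_rh_{lr}(\mbx-\mbv_r)$ to $s'$ entries gives $\mbx-\mbu_l$, with no tie at the threshold.
\item[(C3)] $\cS_l=\supp(\mbx-\mbu_l',s')$, with no tie at the threshold.
\end{enumerate}

\emph{Network for part (a).} Here $|\T|=15$ and $|\cF|=7$. There is one node for each pair of ordered partitions
\[
\T=\cB_1\cup\cB_2\cup\cB_3\cup\cB_4,\qquad \cF=\cB_5\cup\cB_6\cup\cB_7,
\]
with block sizes $4,3,4,4$ and $3,1,3$. Node $l$ averages uniformly over the nodes $r$ with $\cB_3^r=\cB_4^l$ and $\cB_4^r=\cB_1^l$. Each node has $35\cdot140$ incoming links and equally many outgoing links, so $\mbH$ is doubly stochastic.

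Let $\cS_l=\cB_2^l\cup\dots\cup\cB_6^l$. Condition (C1) is read off the table. The average in (C2) equals $140$ on $\cB_1^l$ and $116$ on $\cB_4^l$. By symmetry, it equals $\frac47\cdot63=36$ on $\cF$ and $\frac37(84-\varepsilon)<36$ on $\cB_2^l\cup\cB_3^l$. This proves (C2). The block values of $\mbx-\mbu_l'$ are $(74-\varepsilon,140,137,140,74,-74,-2)$, which proves (C3).

\emph{Network for part (b).} Identify each of $\T$, $\cF$ and the set of nodes with $\mathbb{Z}_5$. Let $\cB_1^l\subset\T$ and $\cB_3^l\subset\cF$ be the copies of $\{l,l+1,l+2\}$. Let $\cB_2^l=\T\setminus\cB_1^l$ and $\cB_4^l=\cF\setminus\cB_3^l$. Take $h_{lr}=1/5$ and $\cS_l=\cB_2^l\cup\cB_3^l$. Again (C1) is read off the table. The average in (C2) equals $\frac25\cdot28=11.2$ on $\T$ and $\frac35\cdot20=12$ on $\cF$. The block values of $\mbx-\mbu_l'$ are $(26-\varepsilon,41,26,0)$. Thus (C2) and (C3) hold.

\emph{Reaching the fixed point.} In both parts, $\mbv_l$ has entries of both signs on $\cS_l$. We can therefore choose $\mb{b}_l$ with support exactly $\cS_l$ such that $\langle\mb{b}_l,\mbv_l\rangle=0$ and $\|\mb{b}_l\|\le\delta-\delta'$. Add a coordinate with index $0$, and put
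\[
\mbx^+=\begin{bmatrix}R\\ \mbx\end{bmatrix},\qquad
\mbE_l^+=\begin{bmatrix}0&\mb{b}_l^\top\\ \mb{b}_l&\mbE_l\end{bmatrix},\qquad
\mbA_l=(\mb{I}-\mbE_l^+)^{1/2},\qquad \mby_l=\mbA_l\mbx^+,
\]
where $R$ is large. Since $\|\mbE_l^+\|\le\delta$, all restricted isometry constants are at most $\delta$. Run DHTP with $s=s'+1$. In the first iteration,
\[
\mb{g}_{l,1}=\big(R-\langle\mb{b}_l,\mbx\rangle,\ \ \mbx-\mbE_l\mbx-R\,\mb{b}_l\big).
\]
For large $R$, Step~1 selects $\{0\}\cup\cS_l$. By (C1), the vector $(\mb{I}-\mbE_l^+)(0,\mbv_l)=(0,\mbv_l-\mbv_l')$ vanishes on this set. These are the normal equations, so Step~2 returns $(R,\mbx-\mbv_l)$. By (C2), Steps~3--5 return $(R,\mbx-\mbu_l)$. In the second iteration,
\[
\mb{g}_{l,2}=\big(R-\langle\mb{b}_l,\mbu_l\rangle,\ \ \mbx-\mbu_l'\big).
\]
By (C3), Step~1 again selects $\{0\}\cup\cS_l$. Hence every iteration returns the same estimates. They omit seven indices of the support in part (a), and five in part (b).

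\emph{Final adjustments.} In part (a), replace $h_{lr}$ by $(1-\varepsilon')h_{lr}+\varepsilon'/L$. All selections above are strict, so they are unchanged for small $\varepsilon'>0$. The vectors $\tilde{\mbx}_{l,k}$ are then also unchanged, and the conclusion persists.

To obtain $M_l<N$, take the direct sum of each $\mbA_l$ with a fixed matrix that has more columns than rows and restricted isometry constant of order $3s$ at most $\delta$. Such matrices exist \cite[Chapter 9]{FR}. Extend the signal by zeros. The bound $\delta_{3s}\le\delta$ is preserved, and the new coordinates remain zero in every step. \QEDB

\subsection{Proof of Proposition~\ref{prop}}
With $\tilde{\mbx}_{r,0}=\mb0$, the modified Step~1 uses a vector satisfying
\[
\mb{g}_{l,k}-\mbx=\sum_rh_{lr}\mbE_l(\tilde{\mbx}_{r,k-1}-\mbx)+\mbA_l^\top\mbe_l .
\]
Apply \eqref{eq:rip1} to each summand separately. Lemma~\ref{lem:select}, \eqref{eq:rip2} and \eqref{eq:Phi} then give
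\[
\|\mbx_{\T\setminus\tilde{\T}_{l,k}}\|\le\sqrt2\big(\delta_{3s}V_{k-1}+\sqrt{1+\delta_{2s}}\,\|\mbe_l\|\big).
\]
The recurrence follows from Lemma~\ref{lem:ls} and \eqref{eq:rip3}. Finally, $\hat{\mbx}_{l,k}$ is a best $s$-sparse approximation of $\check{\mbx}_{l,k}$, so $\|\mbx-\hat{\mbx}_{l,k}\|\le2\|\mbx-\check{\mbx}_{l,k}\|\le2V_k$. \QEDB

\appendix

\subsection{Vectors used in Theorem~\ref{thm:neg}(a)}
\[
\begin{array}{c|cccc|ccc}
 &\cB_1&\cB_2&\cB_3&\cB_4&\cB_5&\cB_6&\cB_7\\ \hline
\text{size}&4&3&4&4&3&1&3\\ \hline
\mbx&140&140&140&140&0&0&0\\
\mbu&0&140&140&24&-36&-36&-36\\
\mbv&140&56+\varepsilon&24&0&-63&-63&0\\
\mbu'&66+\varepsilon&0&3&0&-74&74&2\\
\mbv'&10&56+\varepsilon&24&0&-63&-63&-5-\frac{35}{27}\varepsilon
\end{array}
\]
We have $\langle\mbu',\mbv\rangle=\langle\mbu,\mbv'\rangle=46572+560\varepsilon$. At $\varepsilon=0$,
\[
\delta^2\mbU^\top\mbU-\mbU'^\top\mbU'
=0.515^2\begin{bmatrix}148576&46032\\46032&105988\end{bmatrix}
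-\begin{bmatrix}39376&12222\\12222&28063\end{bmatrix}
=\begin{bmatrix}30.0696&-13.1628\\-13.1628&47.6673\end{bmatrix}.
\]

\subsection{Vectors used in Theorem~\ref{thm:neg}(b)}
\[
\begin{array}{c|cc|cc}
 &\cB_1&\cB_2&\cB_3&\cB_4\\ \hline
\text{size}&3&2&3&2\\ \hline
\mbx&40&40&0&0\\
\mbu&40&40&-12&-12\\
\mbv&40&12&-20&0\\
\mbu'&14+\varepsilon&-1&-26&0\\
\mbv'&12&12&-20&-4-5\varepsilon
\end{array}
\]
We have $\langle\mbu',\mbv\rangle=\langle\mbu,\mbv'\rangle=3216+120\varepsilon$. At $\varepsilon=0$,
\[
\delta^2\mbU^\top\mbU-\mbU'^\top\mbU'
=0.56^2\begin{bmatrix}8720&6480\\6480&6288\end{bmatrix}
-\begin{bmatrix}2618&2040\\2040&1952\end{bmatrix}
=\begin{bmatrix}116.592&-7.872\\-7.872&19.9168\end{bmatrix}.
\]
In both parts the decimals are exact. Each resulting matrix has a positive diagonal and is strictly diagonally dominant, so it is positive definite.

\end{document}
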